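# Exact graph queries on data streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact queries on a stream of $m$ edges whose answer does not depend on the names of the vertices. Names come from a set of size $n\ge 6m$, queries are defined on all $m$-edge graphs, and only memory and passes are charged. We prove three results that hold for every such query.

First, the product of passes and space, whether deterministic or Las Vegas, is polynomially related, up to factors of $\log n$, to deterministic two-party communication and to log-rank. One algorithm achieves the upper bound for all queries.

Second, a query that distinguishes two simple graphs of maximum degree at most $\Delta$ needs $\Omega(m/(P\Delta\log^2 m))$ bits in $P$ Las Vegas passes. For constant $P$ this is tight up to logarithmic factors.

Third, on graphs of bounded degree, Monte Carlo algorithms obey the same bound unless, for some $q$, one of the two graphs has few degrees that are not divisible by $q$. In particular, every query that distinguishes two cubic graphs on $N$ vertices needs $\Omega(N/(P\log^2N))$ bits.

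## 1 Overview

We give upper and lower bounds for multi-pass streaming that apply to all exact graph queries at once.

### 1.1 Motivation

Henzinger, Raghavan and Rajagopalan [HRR98] formulated the multi-pass stream model and studied graph and database queries in it. They proved lower bounds one query at a time, by reductions from two-party communication. They also showed that the symmetry of a relation can be tested with a short random fingerprint, although Las Vegas algorithms need linear space. Their first open problem asks for general methods for upper and lower bounds when several passes are allowed.

Their work suggests three questions.

1. If two players can answer a query cheaply, however the edges are divided between them, can a streaming algorithm do so too?
2. Connectivity, planarity and many other exact queries need about linear space. Is there a common reason?
3. When can a Monte Carlo algorithm escape that bound?

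### 1.2 Scope of the present work

The input is a graph with exactly $m\ge2$ edges, whose vertices are named from $[n]$, where $n\ge 6m$. Isolated vertices play no role. A *query* is a function $f$, with values in any set, that is defined on all such graphs and is invariant under renaming the vertices. Examples are connectivity, the number of triangles and the size of the transitive closure. Promise problems and approximations are outside our scope.

Theorem 1 covers simple graphs, directed or not. It also covers directed multigraphs with loops and a fixed number of edge labels, that is, databases of unary and binary relations. The other theorems concern simple undirected graphs.

### 1.3 Definitions

**Streaming algorithms.** The edges arrive in arbitrary order. An algorithm makes $P$ passes and keeps $S$ bits between consecutive edges. Its transitions may be arbitrary functions, and random bits are free. A *Monte Carlo* algorithm errs with probability at most $1/3$. A *Las Vegas* algorithm never errs, but may give up with probability at most $1/2$.

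**Communication.** The edges are divided arbitrarily between Alice and Bob, and Bob must learn $f$. We write $D(f)$, $R_0(f)$ and $R(f)$ for the deterministic, Las Vegas and Monte Carlo costs, with public coins. A streaming algorithm gives a protocol of the same kind with cost at most $2PS$.

**Log-rank.** Take a value $\gamma$ and two families of edge lists such that any list $a$ from the first and any list $b$ from the second together form a legal input. The *log-rank* $\rho(f)$ is the largest $\log_2$ of the real rank of a matrix $[f(a\cup b)=\gamma]_{a,b}$ obtained in this way. Thus $\rho(f)\le D(f)+1$.

**Graphs.** We write $|X|$ for the number of edges of $X$, $X+Y$ for disjoint union, and $jX$ for $j$ disjoint copies. For $q\ge2$, let $\nu_q(G)$ be the number of vertices of $G$ whose degree is not divisible by $q$.

### 1.4 Related previous work

Communication and streaming lower bounds for particular graph problems appear in [HMT88, RS95, HRR98, SW15]. For those problems they are sharper than ours by logarithmic factors. Dichotomies are known for particular families, such as subgraph finding [STTW26] and approximate constraint satisfaction [FMW25]. Chen et al. [CCHT26] separate randomized from deterministic streaming for graph isomorphism.

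The closest general results concern permutation-invariant functions of two bit strings. Ghazi, Kamath and Sudan [GKS16] determine their randomized communication complexity up to a polynomial, and Guan et al. [GHYY24] treat their log-rank. Such a function depends on only three numbers, whereas a graph query may depend on the whole isomorphism type. Simulations of streaming algorithms by more structured ones appear in [FMSSS08, LNW14]. They start from a streaming algorithm rather than from a two-party protocol. Theorems 2 and 3 are streaming counterparts of the universal lower bounds for graph properties in decision trees [RV76, Tur84].

We borrow several ideas. Bounding degree by rank follows [NW95, BW01]. Fractional hitting sets of sensitive blocks are used in [KLMY21]. We also use isolation [VV86] and the dyadic search for frequent items [CM05].

### 1.5 Our main results

**Theorem 1** *Let $f$ be a query and let $r=(\lceil\rho(f)\rceil+1)\lceil\log_2 m\rceil$. There is a deterministic algorithm for $f$ with $O(r^3\log n)$ passes and $r^{O(1)}\log n$ bits. Consequently each of the following is bounded by a polynomial in any other and $\log n$: the least $PS$ of a deterministic algorithm, the least $PS$ of a Las Vegas algorithm, $D(f)$, $R_0(f)$ and $\rho(f)$.*

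The algorithm only keeps weighted counts of edges. It therefore also works with deletions, and when the order changes between passes. The polynomial has large degree, so the theorem is informative for subpolynomial space. The next two bounds are nearly linear.

**Theorem 2** *Suppose that a query is not constant on the simple $m$-edge graphs of maximum degree at most $\Delta$. Then every deterministic or Las Vegas algorithm for it has*
$$PS=\Omega\!\left(\frac{m}{\Delta\log^2m}\right).$$

For $2\le\Delta\le m$ this is tight up to logarithmic factors: two passes and $O((m/\Delta)\log n)$ bits decide whether some vertex has degree at least $\Delta$ [MG82].

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $G$ and $G'$ be simple $m$-edge graphs of maximum degree at most $\Delta$, where $\Delta\ge2$. Suppose that for every $q\ge2$, the numbers $\nu_q(G)$ and $\nu_q(G')$ are both zero or both at least $T$. If $f(G)\ne f(G')$, then every Monte Carlo algorithm for $f$ has*
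$$PS=\Omega\!\left(\frac{T}{\Delta^{c}\log^2m}\right).$$

Any two $d$-regular graphs on $N$ vertices satisfy the hypothesis with $T=N$. So, for fixed $d$, *every* query that separates two such graphs needs $PS=\Omega(N/\log^2N)$. Theorems 2 and 3 are proved as bounds on $R_0(f)+1$ and $R(f)+1$.

Some divisibility hypothesis is necessary, because of the following standard fingerprint.

**Theorem 4** *For $2\le q\le n$, the query $\min\{\nu_q(G),T\}$ has a one-pass Monte Carlo algorithm with $O(T\log^2n)$ bits.*

Thus, if the hypothesis of Theorem 3 fails at some $q$ with $\nu_q(G)\ne\nu_q(G')$, a fingerprint separates the two graphs. We do not settle the remaining case, in which the offending counts are equal, positive and less than $T$.

## 2 Known bounds from communication and query complexity

In the first three bounds, Alice holds a bit string $\alpha$, Bob holds $\beta$, and coins are public.

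**Equality.** A Las Vegas protocol that decides whether $\alpha=\beta$ on $s$ bits costs $\Omega(s)$ [KN97].

**Unique disjointness.** Suppose at most one of $s$ positions has $\alpha_i=\beta_i=1$. A Monte Carlo protocol that decides whether there is one costs $\Omega(s)$ [KS92, Raz92].

**Tribes.** Arrange the positions in $N\ge2$ groups of $h\ge2$. A Monte Carlo protocol that decides whether every group has a position with $\alpha_i=\beta_i=1$ costs $\Omega(Nh)$ [JKS03, JKR09, LS10].

**Covers.** A Boolean matrix covered by $2^s$ monochromatic rectangles has a deterministic protocol of cost $O(s^2)$ [AUY83].

**Low degree.** A Boolean function of real degree at most $r$ has at most $2r^2$ disjoint sensitive blocks at any input [NS94]. It has a decision tree of depth at most $2r^3$ [Mid04].

## 3 Two players versus many passes

For a graph $G$ and a vertex set $H$, let $G|H$ be obtained by giving every edge a private copy of each of its endpoints outside $H$. Loops remain loops. The *$H$-pattern* of an edge is the edge with its endpoints outside $H$ replaced by blanks. It retains the label, the direction, and whether the edge is a loop. Counting the edges of each $H$-pattern determines $G|H$ up to the names of the private vertices.

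**Lemma 5** *For every $G$ and $\gamma$, the Boolean function $H\mapsto[f(G|H)=\gamma]$ has degree at most $r$.*

**Proof.** Number the edges with distinct strings $j$ of $L=\lceil\log_2m\rceil$ bits. Introduce a Boolean variable $z_{v,\ell}$ for each vertex $v$ and level $\ell\le L$. Define $G_z$ by replacing the endpoint $v$ of edge $j$ with $(v,w)$, where $w_\ell=*$ if $z_{v,\ell}=1$ and $w_\ell=j_\ell$ otherwise. If $G$ is simple, so is $G_z$. Setting $z_{v,\ell}=[v\in H]$ for all $\ell$ gives $G|H$.

Fix all variables outside level $\ell$, and write the resulting function $[f(G_z)=\gamma]$ as $\sum_U c_U\prod_{v\in U}z_{v,\ell}$. Give Alice the edges with $j_\ell=0$, and give Bob the rest. For each $v$, Alice chooses $\alpha_v\in\{1,2,3\}$ and writes it in coordinate $\ell$ of her names for $v$. Bob does the same with $\beta_v$. At most $6m$ names are involved. The union of their edges is isomorphic to $G_z$ with $z_{v,\ell}=[\alpha_v=\beta_v]$.

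The resulting matrix is $\sum_Uc_UM_U$. Here $M_U$ is a tensor product of $3\times3$ matrices, with the identity at each $v\in U$ and the all-ones matrix elsewhere. Let $U_0$ be a largest set with $c_{U_0}\neq0$. Consider the span of the tensors whose factors are orthogonal to $(1,1,1)$ on $U_0$ and equal to $(1,1,1)$ elsewhere. It has dimension $2^{|U_0|}$, and the matrix acts on it as a nonzero scalar. Hence $|U_0|\le\rho(f)$.

This holds for every fixing of the other levels. So every monomial of $[f(G_z)=\gamma]$ has at most $\rho(f)$ variables from each level, and the total degree is at most $r$. ∎

Put $C=2r^3$ and $k=2r^2+1$. The low-degree bounds of Section 2 give two facts about every graph $G$.

**(F1)** $G$ has a *core*: a set $J$ of at most $C$ vertices such that $f(G|H)=f(G)$ for all $H\supseteq J$. This is a certificate for the input consisting of all vertices.

**(F2)** There are no pairwise disjoint sets $H_0,B_1,\dots,B_k$ with $f(G|(H_0\cup B_i))\ne f(G|H_0)$ for all $i$.

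Suppose we know $Y=G|H$. A *witness* for $Y$ consists of a graph $X$ with $f(X)\ne f(Y)$, a core $J$ of $X$, and a bijection between the edges of $X$ and $Y$ that preserves $H$-patterns. Its *footprint* is the set of edges of $Y$ whose partners in $X$ touch $J\setminus H$. A footprint is never empty, since otherwise $Y\cong X|(H\cup J)$.

**Lemma 6** *There is $\Lambda=r^{O(1)}$, independent of $H$, with the following property. The edges of $Y$ have nonnegative weights, depending only on their $H$-patterns and summing to at most $\Lambda$, under which every footprint has weight at least $1$.*

**Proof.** Let $\kappa$ be twice the number of labels, and set
$$\delta=\frac1{8\kappa k^2C},\qquad \Lambda=8k^2\kappa\,(C+C/\delta+2).$$
The family of footprints is invariant under permutations of the edges that preserve patterns. So any feasible weights can be averaged to depend only on patterns. Suppose that none exist. By linear programming duality there is a distribution on witnesses under which each edge lies in the footprint with probability less than $1/\Lambda$.

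Let $H_0$ consist of the vertices of $H$ that lie in a fixed core of $Y$, together with those that lie in $J$ with probability at least $\delta$. Then $|H_0|\le C+C/\delta$. Also $f(Y|H_0)=f(Y)$, because the vertices of $Y$ outside $H$ are already private.

Consider the edges that have a blank endpoint. Put two of them in the same *group* if their $H$-patterns agree after every vertex of $H\setminus H_0$ is replaced by one symbol $\circ$. There are at most $\kappa(|H_0|+2)$ groups, and at most $\kappa$ of them involve $\circ$.

Draw $k$ independent witnesses $(X_i,J_i)$ with footprints $F_i$. Put $A_i=(J_i\cap H)\setminus H_0$, $A=\bigcup_iA_i$ and $K_i=J_i\setminus H$. With positive probability, all of the following hold.

1. The sets $A_i$ are pairwise disjoint. This fails with probability at most $k^2C\delta/2\le1/16$.
2. Each $F_i$ contains at most a $1/(2k)$ fraction of each group. By Markov's inequality, this fails with probability at most $2k^2\kappa(|H_0|+2)/\Lambda\le1/4$.
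3. In each group, at most half of the edges touch $A$. Only groups involving $\circ$ matter, so this fails with probability at most $2k\delta\kappa\le1/4$.

Fix such an outcome. We choose injections $\phi_i$ from $F_i$ into the edges of $Y$, with disjoint images. An edge of $F_i$ that touches $A_i$ is sent to itself. It has only one named endpoint, so by (1) different $i$ do not compete for it. Every other edge of $F_i$ is sent to an edge of the same group that does not touch $A$. By (2) and (3) there is enough room. Each $\phi_i$ preserves $(H_0\cup A_i)$-patterns.

Now build a graph $X^*$. Start from $Y|(H_0\cup A)$ and take disjoint new copies of the sets $K_i$. Whenever the partner of $e\in F_i$ in $X_i$ has an endpoint in $K_i$, put that vertex in the corresponding blank of $\phi_i(e)$.

In the simple case $X^*$ is simple. Indeed, a modified edge either has a private endpoint or has the same endpoints as its original in $X_i$.

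We have $X^*|H_0\cong Y|H_0$, which has value $f(Y)$. We also have
$$X^*|(H_0\cup A_i\cup K_i)\;\cong\;X_i|(H_0\cup A_i\cup K_i).$$
To see this, match $F_i$ with $\phi_i(F_i)$. The remaining edges on the two sides have the same multiset of $(H_0\cup A_i)$-patterns. Since $H_0\cup A_i\cup K_i\supseteq J_i$, the right side has value $f(X_i)\ne f(Y)$. The blocks $A_i\cup K_i$ contradict (F2) for $X^*$. ∎

**Algorithm.** Start with $H=\emptyset$ and repeat the following $2C+1$ times.

1. In one pass, count the edges of each $H$-pattern. This determines $Y=G|H$. Record the counts, and hence $f(Y)$.
2. Take the weights of Lemma 6, rounded up to multiples of $1/m$. Add to $H$ every vertex outside $H$ whose incident edges weigh at least $1/C$ in total.

Output the value recorded most often.

**Proof of Theorem 1.** Let $J$ be a core of the input $G$. In a round with $f(Y)\ne f(G)$, the graph $G$ with core $J$ is a witness. Its footprint has weight at least $1$, so some vertex of $J\setminus H$ is added. This happens at most $C$ times. Hence a majority of the recorded values equal $f(G)$.

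The vertex weights sum to at most $2(\Lambda+1)$. On each level of the dyadic partition of $[n]$, at most $2C(\Lambda+1)$ intervals therefore have weight at least $1/C$. Step 2 descends one level per pass, counting only the children of these intervals. Thus $|H|=r^{O(1)}$ throughout, and the bounds on passes and space follow.

For the last assertion it remains to bound $\rho(f)$ by $R_0(f)$. There are $2^{O(m\log n)}$ pairs of inputs. So there are $O(m\log n)$ settings of the coins of a Las Vegas protocol such that every pair is answered under one of them. Each matrix in the definition of $\rho(f)$ is then covered by $2^{O(R_0(f)+\log n)}$ monochromatic rectangles. Hence $\rho(f)=O((R_0(f)+\log n)^2)$. ∎

## 4 Small degree versus small space

From now on graphs are simple and undirected. We first show that a query with a cheap Monte Carlo protocol ignores most local changes.

The *crown* $W_d$ is $K_{d+1,d+1}$ minus a perfect matching. It is $d$-regular and has $d(d+1)$ edges. A graph *contains* a crown only if the crown is a union of its components.

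A *move* replaces an edge set $a$ by an edge set $a'$ of the same size, leaving the graph simple. Its *support* is the set of endpoints of $a\cup a'$. We use three kinds of move, with distinct vertices in each case. Each kind has a *decoy*: a place where a move of the same shape leaves the isomorphism type unchanged.

| Move | $a$ | $a'$ | Decoy |
|---|---|---|---|
| jump | $uv$ | $u'v'$ | an isolated edge and two unused vertices |
| $d$-shift | $vu_1,\dots,vu_d$ | $wu_1,\dots,wu_d$ | a vertex of degree exactly $d$, its neighbors, and an unused vertex |
| switch | $uv,\ u'v'$ | $uv',\ u'v$ | a crown |

In a crown, the decoy switch replaces the missing perfect matching by another one. A family of moves is *disguised* if each move has a decoy and all supports and decoys are pairwise vertex-disjoint. Since $n\ge6m$, unused vertices are never in short supply.

**Lemma 7** *Let $s$ moves form a disguised family in $G$, and let the players hold $\alpha,\beta\in\{0,1\}^s$. Without communicating, they can produce disjoint edge sets whose union is isomorphic to $G$ after the moves with $\alpha_i=\beta_i=1$.*

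**Proof.** Alice takes $a_i$ if $\alpha_i=0$, and $a_i'$ otherwise. Bob forms the permutation $\pi$ that, for each $i$ with $\beta_i=0$, exchanges the support of move $i$ with the corresponding vertices of its decoy. In either case $\pi(G)\supseteq a_i$. He takes $\pi(G)\setminus\bigcup_ia_i$.

Apply $\pi^{-1}$ to the union. We obtain $G$ with move $i$ applied when $\alpha_i=\beta_i=1$, and with its decoy applied when $\alpha_i=1$ and $\beta_i=0$. By disjointness, the decoys do not affect the isomorphism type. ∎

For a large absolute constant $c_0$, put
$$t=\lceil c_0(R(f)+1)\log^2m\rceil .$$

**Lemma 8** *(a) In a disguised family, fewer than $t$ of the moves change $f$ when applied alone.*

*(b) There is no disguised family of $N\ge2$ groups of $h\ge2$ moves, with $Nh\ge t$, such that for some value $\gamma$ both of the following hold: $f=\gamma$ whenever every group has a move applied, and $f\ne\gamma$ whenever exactly one group has none.*

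**Proof.** Part (a) follows from Lemma 7 and unique disjointness.

For (b) we solve Tribes. Using public coins, retain each group with probability $2^{-j}$. In each discarded group, set $\alpha_i=\beta_i=1$ at one position. Then test whether $f=\gamma$, using Lemma 7.

If every original group has a common one, the value is always $\gamma$. Otherwise, for some $j\le\lceil\log_2N\rceil+1$, exactly one group without a common one is retained with constant probability. We try each $j$ a constant number of times, and reduce the error of each test to a small multiple of $1/\log N$. The total cost is $O((R(f)+1)\log^2m)$. This contradicts the Tribes bound when $c_0$ is large. ∎

**Lemma 9** *If $m\ge16t\Delta$, then $f$ is constant on the graphs of maximum degree at most $\Delta$ that have at least $m/2$ isolated edges.*

**Proof.** For $X$ of maximum degree at most $\Delta$ with $|X|\le m/2$, let $F(X)$ be the value of $f$ on $X$ padded with isolated edges. Deleting or restoring an edge of $X$ is a jump, and the padding supplies decoys. Call $A$ *inert* if $F(Z+A)=F(Z)$ whenever both sides are defined. It suffices to show that every $A$ is inert.

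Otherwise, take a non-inert $A$ with fewest edges. Then take $Z$ with fewest edges such that $F(Z+A)\ne F(Z)$.

If $Z$ had a matching of size $2t$, then by Lemma 8(a) the deletion of one of its edges would preserve both $F(Z+A)$ and $F(Z)$. This contradicts the choice of $Z$. Hence $|Z|\le4t\Delta$.

Fix a maximum matching of $A$, of size $h$, so that $|A|\le2h\Delta$. Deleting any nonempty set of edges from $A$ leaves an inert graph. In particular, each of the $h$ single deletions changes $F(Z+A)$, so $h<t$.

Suppose $h\ge2$, and let $N=\lceil t/h\rceil$. The graph $Z+NA$ has at most $8t\Delta\le m/2$ edges. Let the deletions of the matching edges in each copy of $A$ form a group. If every copy loses an edge, the value is $F(Z)$. If exactly one copy is intact, it is $F(Z+A)$. This contradicts Lemma 8(b).

Suppose $h=1$, and let $e$ be an edge of $A$. The graph $Z+t(A-e)$ has value $F(Z)$. Restoring $e$ in any one copy changes the value to $F(Z+A)$. This contradicts Lemma 8(a). ∎

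**Proof of Theorem 2.** We have $R(f)=O(R_0(f))$, so we are done if $m<16t\Delta$. Otherwise, let $\gamma$ be the value of $f$ on $m$ isolated edges. Among the graphs of maximum degree at most $\Delta$ with value different from $\gamma$, take $G$ with the most non-isolated vertices.

By Lemma 9, more than $m/2$ edges of $G$ are not isolated. So at least $m/(2\Delta)$ vertices have degree at least two. A random division of the edges gives both players an edge at such a vertex with probability at least $1/2$. Fix a division with $s\ge m/(4\Delta)$ shared vertices.

Alice renames each shared vertex $v$ as $(v,\alpha_v)$, and Bob renames it as $(v,\beta_v)$, where $\alpha,\beta\in\{0,1\}^s$. If $\alpha=\beta$, the union is isomorphic to $G$. Otherwise it has more non-isolated vertices, and so has value $\gamma$. The equality bound gives $R_0(f)+1=\Omega(s)$. ∎

## 5 Monte Carlo versus Las Vegas

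The last step above used equality, which is easy for Monte Carlo protocols. To prove Theorem 3 we must connect $G$ to $G'$ by disguised moves alone. Crowns now play the role of isolated edges.

Throughout, $\Delta^*$ denotes a quantity at most $\Delta^{O(1)}$. Its exponent is absolute, is independent of $c$, and may change from line to line.

We first show that small parts of a graph can be exchanged freely when many crowns are present.

**Lemma 10** *Let $\mathcal D\subseteq[\Delta]$ be nonempty, with greatest common divisor $q$. Let $X$ and $X'$ have $s$ edges each and all degrees divisible by $q$. Suppose that $|Z|=m-s$, and that $Z$ contains at least $t(s\Delta)^{c_1}$ copies of $W_d$ for each $d\in\mathcal D$, where $c_1$ is an absolute constant. Then $f(Z+X)=f(Z+X')$.*

**Proof.** In this proof, a *step* is a switch or a $d$-shift with $d\in\mathcal D$. Steps are reversible.

*Connecting two graphs.* Write $q=\sum_{d\in\mathcal D}\lambda_dd$, with integers satisfying $\sum|\lambda_d|\le\Delta^*$. Such coefficients are obtained by reducing all but one of them modulo the remaining element of $\mathcal D$. Let $Y$ consist of $|\lambda_d|$ copies of $W_d$ for each negative $\lambda_d$, and mark one vertex in each copy.

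In $X+Y$ we can move any $q$ edges from a vertex $v$ of $X$ to a new vertex $w$, as follows.

1. Shift all edges of each marked vertex to $v$.
2. Shift these borrowed edges and the $q$ chosen edges from $v$ to $w$. Use $\lambda_d$ shifts of size $d$ for each positive $\lambda_d$.
3. Shift the borrowed edges back to their marked vertices.

The graph stays simple, and $Y$ is restored. Repeating this makes $X$ into a $q$-regular graph. Any two $q$-regular graphs with $s$ edges are connected by at most $2s$ switches, by the Havel–Hakimi procedure of fixing one neighborhood after another [Hak62]. So $s\Delta^*$ steps lead from $X+Y$ to a copy of $X'+Y$.

*Following a path without changing $f$.* Let $X_0,\dots,X_\ell$ be a path of steps on graphs with $s'$ edges, where $X_0$ is a union of crowns with degrees in $\mathcal D$. We claim that
$$f(Z+X_j)=f(Z+X_0)$$
whenever $|Z|=m-s'$ and $Z$ contains $(js'+1)t$ crowns of each degree in $\mathcal D$.

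We use induction on $j$. Write $Z=Z'+(t-1)X_0$. The graph $Z'$ has enough crowns for the claim at $j-1$. Applying that claim to one copy at a time gives
$$f(Z+X_0)=f(Z'+tX_{j-1}),\qquad f(Z+X_j)=f(Z'+(t-1)X_{j-1}+X_j).$$
In $Z'+tX_{j-1}$, step $j$ can be made in each of the $t$ copies, with decoys in $Z'$. The $t$ results are isomorphic. By Lemma 8(a), the two values are therefore equal.

*The exchange.* Fix $d\in\mathcal D$ and put $u=d(d+1)$. The graphs $sW_d$, $uX$ and $(u-1)X+X'$ have the same number of edges. By the two preceding parts, $sW_d+Y$ can be exchanged for either of the others together with $Y$. Writing $Z=Z'+sW_d+Y$, we get
$$f(Z+X)=f(Z'+Y+uX+X')=f(Z+X').\qquad∎$$

Next we describe how to cut crowns out of a large graph.

**Sites.** A *site* of degree $d\ge1$ and multiplicity $\mu$ is a set of $2\mu(d+1)$ vertices of degree $d$, at pairwise distance at least $4$. We call them its *centers*. Its *zone* consists of the centers and their neighbors.

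To *run* the site, fix a copy of $\mu W_d$ on the centers. For each edge $vw$ of this copy in turn, choose original neighbors $x$ of $v$ and $y$ of $w$ that have not been chosen before. Switch $vx,wy$ to $vw,xy$. The distance condition keeps the graph simple. At the end all degrees are as before, and the centers form $\mu$ separate crowns.

Each of these switches can also be made by two $d$-shifts. First shift all edges of $v$ to $y$. This is legal, because $v$ and $y$ are non-adjacent and have no common neighbor. Then shift back to $v$ the same edges, except that $yw$ is taken in place of $yx$. In between, $v$ is isolated and the degree of $y$ is raised by $d$.

A run changes only edges inside the zone, so sites with disjoint zones can be run independently. In a graph of maximum degree at most $2\Delta$, a ball of radius three has $\Delta^*$ vertices. Hence, for $\mu\le\Delta^*$, a greedy choice finds $\lfloor|X|/\Delta^*\rfloor$ sites with disjoint zones in any such graph $X$.

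**Proof of Theorem 3.** We assume $T\ge t\Delta^c$, with $c$ large, and prove that $f(G)=f(G')$. This implies the theorem. Applying the hypothesis to a modulus larger than $\Delta$ shows that $G$ has at least $T$ non-isolated vertices. So $m\ge T/2$.

By hypothesis, the degrees of $G$ and of $G'$ have the same greatest common divisor $q$. Let $\mathcal D$ be the set of positive degrees that occur at least $T/\Delta$ times in $G$. Fewer than $T$ vertices have a positive degree outside $\mathcal D$. So $\mathcal D$ is nonempty, and the hypothesis forces $\gcd\mathcal D=q$.

Let $\mathcal A$ be the class of graphs of maximum degree at most $2\Delta$ with all degrees divisible by $q$. Put $W=W_q$ and $p=|W|$.

*Step 1: most of $G$ becomes crowns.* We maintain at most $t$ open sites of multiplicity one, with disjoint zones, and run them by shifts. Vertices outside the open zones have the same degrees as in $G$. Call a non-isolated vertex *free* if it lies neither in an open zone nor in a finished crown. Fix a sufficiently large $M=t\Delta^*$, and repeat the following.

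- Suppose fewer than $t$ sites are open and some degree has at least $M$ free vertices. Open a new site among those vertices, with its zone disjoint from the open zones.
- Suppose $t$ sites are open. Consider their next shifts. If a site has degree $d$, then $G$ has at least $M$ vertices of degree $d$, and only $t\Delta^*$ of them lie in open zones. So disjoint decoys can be chosen greedily. By Lemma 8(a), one of the shifts preserves $f$. Apply it, and close the site if its crown is finished.

The process stops when fewer than $t$ sites are open and every degree has fewer than $M$ free vertices. The value of $f$ has not changed. The graph now consists of finished crowns and a remainder in $\mathcal A$ with $t\Delta^*$ edges. For each $d\in\mathcal D$, there are at least $(T/\Delta-t\Delta^*)/(2\Delta+2)$ copies of $W_d$.

*Step 2: one kind of crown suffices.* The graphs $pW_d$ and $d(d+1)W$ have the same number of edges, which is at most $\Delta^*$. Fix $d\in\mathcal D$. Using Lemma 10 with $\mathcal D$, convert about half of the copies of $W_d$ into copies of $W$, in batches of $p$. Since $c$ is large, there are now enough copies of $W$ to use Lemma 10 with the set $\{q\}$. Convert all the other crowns in the same way, and add the incomplete batches to the remainder.

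For $X\in\mathcal A$ with $|X|\le m/2$ and $|X|\equiv m\pmod p$, let $F(X)$ be the value of $f$ on $X$ padded with copies of $W$. We have shown that $f(G)=F(A)$ for some $A$ with $|A|\le t\Delta^*$. In the same way, $f(G')=F(A')$ with $|A'|\le t\Delta^*$.

*Step 3: the remainder does not matter.* Let $B\in\mathcal A$ with $p$ dividing $|B|$. Call $B$ *inert* if $F(Z+B)=F(Z)$ whenever both sides are defined. Disjoint unions of inert graphs are inert. We claim that every such $B$ is inert.

In this step sites have multiplicity $p$ and are run by switches, so all graphs stay in $\mathcal A$. The padding has at least $m/(2p)$ crowns, which supply the decoys. Choose an absolute constant $c_2$ such that $|pW_d|\le\Delta^{c_2}$ for all $d\le2\Delta$, and such that every graph in $\mathcal A$ with more than $\Delta^{c_2}$ edges has two sites with disjoint zones. Since $c$ is large, Lemma 10 shows that the claim holds whenever $|B|\le\Delta^{c_2}$.

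Suppose that $B$ is a counterexample with fewest edges. It has $h\ge2$ sites with disjoint zones, where $|B|\le h\Delta^*$. Record the progress of these sites as a vector of $h$ integers. Among the vectors that give a non-inert graph, take one that is coordinatewise maximal, and call its graph $B^\circ$.

No site of $B^\circ$ is finished. Otherwise $B^\circ$ would be the union of the inert graph $pW_d$ and a graph smaller than $B$, which is also inert. So every site has a next switch. By maximality, applying any nonempty set of these $h$ switches makes $B^\circ$ inert.

Take $Z$ with fewest edges such that $F(Z+B^\circ)\ne F(Z)$. Suppose $Z$ had $2t$ sites with disjoint zones. By Lemma 8(a), one of their next switches always preserves both values. We could continue until one site finished, and then remove its inert graph $pW_d$ to obtain a smaller $Z$. Hence $|Z|\le t\Delta^*$.

Each of the $h$ switches changes $F(Z+B^\circ)$, so $h<t$. Put $N=\lceil t/h\rceil\ge2$. Then
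$$|Z+NB^\circ|\le t\Delta^*\le m/2 .$$
Let the $h$ switches in each copy of $B^\circ$ form a group. If every group has a switch applied, the value is $F(Z)$. If exactly one group has none, it is $F(Z+B^\circ)$. This contradicts Lemma 8(b) and proves the claim.

Finally, $|A|\equiv|A'|\pmod p$, so both $pA$ and $(p-1)A+A'$ are inert. Since $|pA+A'|\le t\Delta^*\le m/2$, we conclude that
$$f(G)=F(A)=F(pA+A')=F(A')=f(G').\qquad∎$$

**Proof of Theorem 4.** Choose $O(T\log n)$ random subsets of $[n]$, and maintain the sum of the degrees in each subset modulo $q$. A fixed vector in $\mathbb Z_q^n$ other than the true degree vector matches each sum with probability at most $1/2$. At most $(nq)^T$ vectors have fewer than $T$ nonzero entries. So with probability at least $2/3$, no false vector of this kind matches all the sums. Output the number of nonzero entries of a matching vector of this kind, or $T$ if there is none. ∎

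## 6 Further work

1. Does Theorem 1 hold for relations of arity three or more? Lemma 5 extends when the set of names is large enough. Lemma 6 uses the fact that an edge with a blank endpoint has at most one named endpoint.

2. Does Theorem 1 hold for every function of a multiset of items, with no invariance under renaming?

3. Suppose that two graphs have the same small positive number of degrees not divisible by $q$. A fingerprint can locate those vertices, and further passes can explore from them. Is this all that a Monte Carlo algorithm with little space can do on graphs of bounded degree?

4. What is the right dependence on $\Delta$ in Theorem 3? Some loss is necessary. A rank test [CW09] recognizes $K_{\Delta,\Delta}$ in polylogarithmic space, so large degrees allow other fingerprints.

## References

[AUY83] A. Aho, J. Ullman and M. Yannakakis. On notions of information transfer in VLSI circuits. *Proc. STOC*, 1983.

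[BW01] H. Buhrman and R. de Wolf. Communication complexity lower bounds by polynomials. *Proc. CCC*, 2001.

[CCHT26] Y.-A. Chen, T.-M. Cheung, Y. Hsiang and M.-T. Tsai. A polynomial randomized–deterministic space separation for streaming graph isomorphism. arXiv:2612.18900, 2026.

[CM05] G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.

[CW09] K. Clarkson and D. Woodruff. Numerical linear algebra in the streaming model. *Proc. STOC*, 2009.

[FMSSS08] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. *Proc. SODA*, 2008.

[FMW25] Y. Fei, D. Minzer and S. Wang. A dichotomy theorem for multi-pass streaming CSPs. arXiv:2509.11399, 2025.

[GHYY24] Z. Guan, Y. Huang, P. Yao and Z. Ye. Quantum and classical communication complexity of permutation-invariant functions. arXiv:2401.00454, 2024.

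[GKS16] B. Ghazi, P. Kamath and M. Sudan. Communication complexity of permutation-invariant functions. *Proc. SODA*, 2016.

[Hak62] S. L. Hakimi. On realizability of a set of integers as degrees of the vertices of a linear graph I. *J. SIAM* 10, 1962.

[HMT88] A. Hajnal, W. Maass and G. Turán. On the communication complexity of graph properties. *Proc. STOC*, 1988.

[HRR98] M. R. Henzinger, P. Raghavan and S. Rajagopalan. Computing on data streams. SRC Technical Note 1998-011, 1998.

[JKR09] T. S. Jayram, S. Kopparty and P. Raghavendra. On the communication complexity of read-once AC⁰ formulae. *Proc. CCC*, 2009.

[JKS03] T. S. Jayram, R. Kumar and D. Sivakumar. Two applications of information complexity. *Proc. STOC*, 2003.

[KLMY21] A. Knop, S. Lovett, S. McGuire and W. Yuan. Log-rank and lifting for AND-functions. *Proc. STOC*, 2021.

[KN97] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

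[KS92] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.* 5, 1992.

[LNW14] Y. Li, H. Nguyen and D. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *Proc. STOC*, 2014.

[LS10] N. Leonardos and M. Saks. Lower bounds on the randomized communication complexity of read-once functions. *Computational Complexity* 19, 2010.

[MG82] J. Misra and D. Gries. Finding repeated elements. *Science of Computer Programming* 2, 1982.

[Mid04] G. Midrijanis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 1994.

[NW95] N. Nisan and A. Wigderson. On rank vs. communication complexity. *Combinatorica* 15, 1995.

[Raz92] A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science* 106, 1992.

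[RS95] R. Raz and B. Spieker. On the "log rank"-conjecture in communication complexity. *Combinatorica* 15, 1995.

[RV76] R. Rivest and J. Vuillemin. On recognizing graph properties from adjacency matrices. *Theoretical Computer Science* 3, 1976.

[STTW26] Y.-S. Shih, M.-T. Tsai, Y.-C. Tsai and Y.-S. Wu. Space complexity dichotomies for subgraph finding problems in the streaming model. arXiv:2602.08002, 2026.

[SW15] X. Sun and D. Woodruff. Tight bounds for graph problems in insertion streams. *Proc. APPROX/RANDOM*, 2015.

[Tur84] G. Turán. The critical complexity of graph properties. *Information Processing Letters* 18, 1984.

[VV86] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.
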